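# Fairness-Regularized Online Optimization with Linear Switching Costs: The Optimal Competitive Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Han, Wierman and Ren showed that, with strongly convex hitting costs and squared switching costs, a long-term fairness regularizer leaves the optimal asymptotic competitive ratio unchanged. Their benchmark must be balanced over frames of length $R$, and their ratio does not depend on $R$. We show that this conclusion fails once the switching cost has a linear term, however small: no online algorithm then achieves a ratio below $2R-1$. For linear switching costs on the line, where the ratio without fairness is $2$, we give an algorithm with ratio $2R-1+e^{-\Omega(R)}$. We also determine how much an additive gap helps. In every fixed dimension, the optimal ratio with a normalized per-round gap $\varepsilon$ is

$$\Theta\Big(\min\Big\{R,\ \tfrac1\varepsilon,\ \sqrt{R\log\big(e+\tfrac1{R\varepsilon^2}\big)}\Big\}\Big).$$

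## 1 Introduction

Online resource provisioning often has two goals beyond its running cost: actions should change little, and their accumulated effects should be shared fairly. Li et al. [1] combined these goals in one objective. They proved that the unrestricted offline optimum is out of reach, and introduced the benchmark $(R,\delta)$-OPT, whose fairness vector is nearly the same in every frame of $R$ rounds.

For $m$-strongly convex hitting costs and switching cost $\frac{\beta_1}2\|x-y\|^2$, their algorithm FairOBD has asymptotic ratio $\frac12(1+\sqrt{1+4\beta_1/m})$ against this benchmark. This ratio is optimal even without fairness [2], so fairness costs only a vanishing additive term. They leave more general switching costs open. The standard alternative is a cost proportional to the distance moved, as in data center right-sizing [3] and convex function chasing [4, 6].

**Contributions.** We show that for this switching cost, fairness enters the competitive ratio itself, and we determine by how much.

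- Adding any positive multiple of $|x-y|$ to the switching cost of [1] forces an asymptotic ratio of at least $2R-1$. This holds in one dimension, with $\delta=0$ and strongly convex hitting costs, and for randomized algorithms (Theorem 4.1).
- For linear switching costs on the line, this bound is exact up to an additive error exponentially small in $R$ (Theorem 5.2).
- In every fixed dimension, we find the whole trade-off between ratio and additive gap, up to constant factors (Theorems 4.2 and 5.1).

## 2 Related Works

**Smoothed online optimization.** With linear switching costs and no fairness term, the optimal ratio on the line is $2$ [4, 5], and ratio $N+1$ is achievable in dimension $N$ [6]. Andrew et al. [7] showed that sublinear regret and a constant ratio can be incompatible. Our lower bounds rest on a related tension: a linear loss that the benchmark cancels exactly cannot be absorbed into a multiplicative factor.

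**Fairness and long-term constraints.** Pricing a long-term cost by a dual variable is standard [1, 8, 9]. Frame and window benchmarks appear in [8, 10], without switching costs. Lechowicz et al. [11] combine linear switching costs with one long-term demand constraint. Their ratio depends on upper and lower bounds on the cost gradients. To our knowledge, no bound against $(R,\delta)$-OPT was known for linear switching costs.

**Comparator-adaptive learning.** We borrow three ideas.

- Rule (3) below is an implicit form of the mirror descent of Jacobsen and Cutkosky [12]. Comparator-adaptive bounds with movement costs are developed in [13, 14].
- The random-walk tail argument in Theorem 4.2 is of the kind used in [15].
- Waiting until one is ahead of a bad comparator, and only then starting to learn, is due to Even-Dar et al. [16].

## 3 Problem Formulation

We use the model of [1]. In round $t=1,\dots,T$, the agent sees a hitting cost $f_t$ and a matrix $A_t\in\mathcal A$, and then picks $x_t\in\mathcal X\subset\mathbb R^N$. Given $x_0\in\mathcal X$, its cost is

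$$\mathrm{cost}(x_{1:T})=\frac1T\sum_{t=1}^T\big[f_t(x_t)+d(x_t,x_{t-1})\big]+g\Big(\frac1T\sum_{t=1}^TA_tx_t\Big).$$

### 3.1 Assumptions

- The set $\mathcal X$ is compact and convex, with diameter $D>0$.
- Each $f_t$ is continuous, convex and non-negative.
- The closed convex hull $\mathcal Z$ of $\{Ax:A\in\mathcal A,\ x\in\mathcal X\}$ has diameter at most $Z$. On it, $g$ is convex, non-negative and $L$-Lipschitz.
- Except in Theorem 4.1, $d(x,y)=\|x-y\|$. A positive weight on $d$ can be removed by rescaling the objective.

Norms are Euclidean and logarithms are natural.

### 3.2 Benchmark

Split the $T=KR$ rounds into $K$ frames of length $R$. As in [1], $\mathrm{OPT}_{R,\delta}$ is the least cost of a sequence $u_{1:T}$, with $u_0=x_0$, that satisfies

$$\sum_{k=1}^K\Big\|\sum_{t\in\text{frame }k}A_tu_t-\frac RT\sum_{t=1}^TA_tu_t\Big\|\le\delta .$$

It is $+\infty$ if there is no such sequence. Algorithms know $R,T,\mathcal X,\mathcal A$ and $g$.

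An algorithm has *ratio $C\ge1$ with gap $\varepsilon$* if, for all $\mathcal X,\mathcal A,g,x_0$ and all $\delta=o(T)$,

$$\limsup_{T\to\infty}\ \sup_{f_{1:T},A_{1:T}}\big[\mathbb E\,\mathrm{cost}(x_{1:T})-C\cdot\mathrm{OPT}_{R,\delta}\big]\le\varepsilon D .$$

Let $C_N(R,\varepsilon)$ be the infimum of the achievable ratios in dimension $N$. Then $C_N(R,0)$ is the optimal asymptotic competitive ratio. For $0<\varepsilon\le1$ put

$$\Psi(R,\varepsilon)=\min\Big\{R,\ \frac1\varepsilon,\ \sqrt{R\log\Big(e+\frac1{R\varepsilon^2}\Big)}\Big\},\qquad \Psi(R,0)=R.$$

## 4 The Hardness of Linear Switching Costs

Both lower bounds use $\mathcal X=[1,2]$, $x_0=1$ and $g(y)=|y|$. They hold for randomized algorithms against an oblivious adversary. The proofs are in Appendix A.

**Theorem 4.1.** *Let $d(x,y)=|x-y|+\frac{\beta_1}2(x-y)^2$ and $\mathcal A=[-2R,2R]$. Fix any $\beta_1,m\ge0$ and $1\le C<2R-1$. There is $\gamma>0$ such that, for every $T=KR$ and every online algorithm, some instance with $m$-strongly convex hitting costs has*

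$$\mathbb E\,\mathrm{cost}(x_{1:T})\ge C\cdot\mathrm{OPT}_{R,0}+\gamma .$$

Since $\beta_1$ and $m$ are arbitrary, rescaling the objective covers every positive weight on the linear term.

The adversary repeatedly offers a fairness gain of slightly less than $2$ per unit moved. Usually the offers stop at once and the agent is forced back, so accepting does not pay. Occasionally they last for $R-1$ rounds, and the benchmark collects them all with a single move. The agent then loses almost $2(R-1)$ per unit and must still make the move.

The gap $\gamma$ in this construction is exponentially small in $R$. The next theorem treats all gaps, with $L$ and $Z$ absolute constants.

**Theorem 4.2.** *Let $d(x,y)=|x-y|$, $\mathcal A=[-2,2]$, $C\ge1$ and $0\le\varepsilon\le1$. Suppose that, for some $T=KR$, an online algorithm satisfies $\mathbb E\,\mathrm{cost}(x_{1:T})\le C\cdot\mathrm{OPT}_{R,0}+\varepsilon$ on every instance. Then $C\ge\Psi(R,\varepsilon)/2000$.*

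In both proofs, the instances are prefixes of one random infinite sequence with bounded per-round costs. By the reverse Fatou lemma, the bounds also hold when the limit in $T$ is taken along each fixed input sequence, as in [1].

## 5 FairChase and FairHedge

### 5.1 Algorithm Design

#### 5.1.1 Pricing the fairness cost

Let $g^*(\kappa)=\max_{z\in\mathcal Z}[\kappa^\top z-g(z)]$. During frame $k$, both of our algorithms hold a fixed price $\kappa_k$ and work with

$$h_t(x)=f_t(x)+\kappa_k^\top A_tx-g^*(\kappa_k).$$

Let $\bar y_k$ be the average of $A_tx_t$ over the frame, and let $z_k$ attain $g^*(\kappa_k)$. With $\Pi$ the projection onto the ball of radius $L$, set $\kappa_1=0$ and

$$\kappa_{k+1}=\Pi\Big(\kappa_k+\frac{L}{Z\sqrt K}(\bar y_k-z_k)\Big).\tag{1}$$

Within a frame, we number the rounds $1,\dots,R$ and drop the index $k$ when it is clear. For a path $v=(v_1,\dots,v_n)$, define its one-way and round-trip lengths from a point $a$:

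$$P(a;v)=\|v_1-a\|+\sum_{t=2}^n\|v_t-v_{t-1}\|,\qquad P^\circ(a;v)=P(a;v)+\|v_n-a\| .$$

For $v\in\mathcal X^R$ and $a\in\mathbb R^N$, put

$$E(v)=\sum_{t=1}^Rf_t(v_t)+R\,g\Big(\frac1R\sum_{t=1}^RA_tv_t\Big),\qquad F(a)=\min_{v\in\mathcal X^R}\big[E(v)+P(a;v)\big].$$

The function $F$ is convex, non-negative and $1$-Lipschitz. It is known before the last action of the frame is chosen. By Fenchel's inequality,

$$\sum_{t=1}^Rh_t(v_t)\le E(v)\qquad\text{for all }v\in\mathcal X^R.\tag{2}$$

#### 5.1.2 Excursions from an anchor

Given a compact convex set $Y$, an *anchor* $a\in Y$, and $\theta,w>0$, let $B$ be the Bregman divergence of

$$\psi(y)=\frac1\theta\int_0^{\|y-a\|}\log(1+s/w)\,ds .$$

The *excursion rule* starts from $y_0=a$ and picks

$$y_t=\arg\min_{y\in Y}\ h_t(y)+\theta\|y-a\|+B(y,y_{t-1}).\tag{3}$$

To choose the anchors we use Sellke's theorem [6, Theorem 1.1]. For non-negative convex functions $F_1,F_2,\dots$ on $\mathbb R^N$, it gives an online algorithm that picks $b_k$ after seeing $F_k$. Its total cost $\sum_k[F_k(b_k)+\|b_k-b_{k-1}\|]$ is at most $N+1$ times the offline minimum from the same starting point.

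**Algorithm 1 (FairChase, with parameter $\varepsilon$).** Run Sellke's algorithm on $F_1,F_2,\dots$ from $b_0=x_0$. The anchor $a_k$ of frame $k$ is the projection of $b_{k-1}$ onto $\mathcal X$. Within the frame, act according to which term attains $\Psi(R,\varepsilon)$:

1. First term: play a minimizer of $h_t(x)+2\|x-a_k\|$ over $\mathcal X$.
2. Second term: play rule (3) with $Y=\mathcal X$, $\theta=1/R$ and $w=\varepsilon D/\theta$.
3. Third term: play rule (3) with $Y=\mathcal X$, $\theta=\sqrt{\log(e+1/(R\varepsilon^2))/R}$ and $w=\varepsilon D/\theta$.

#### 5.1.3 Removing the constant factor on the line

FairChase loses a constant factor because it does not know where the benchmark is. Our second algorithm maintains an interval $I$ of plausible positions and a pivot $c\in I$. Benchmark movement near $I$ is handled cheaply by rule (3), and only large moves are charged at the full rate $2R-1$.

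Rule (3) has an additive overhead, which we cannot afford in every frame. We therefore start it only when the agent is already ahead of some point very close to $c$. If that point turns out to be expensive, so is an endpoint of $I$, and we pay by shrinking $I$.

**Algorithm 2 (FairHedge, for $N=1$).** Let $\eta=e^{-R/10^5}$, $\ell=\log(1+4\eta^{-3})$ and $\Lambda_0=4\sqrt{R\ell}$. Initially $c=x_0$ and $I=\{x_0\}$. In a frame with state $c\in I=[c_-,c_+]$, put

$$W=c_+-c_-,\qquad a=(1-\eta^2)c+\eta^2\,\frac{c_-+c_+}2,\qquad r=\frac{\eta^2W}2,\qquad Y=\Big[a-\frac{2W}\eta,\ a+\frac{2W}\eta\Big].$$

1. In rounds $t<R$, define $\tilde h_t(y)=\min_{x\in\mathcal X}[h_t(x)+2|x-y|]$ for $y\in\mathbb R$, and pick a subgradient $\xi_t\in\partial\tilde h_t(a)$.
   - Keep $y_t=a$ up to and including the first round in which $|\xi_1+\dots+\xi_t|\ge2\Lambda_0$.
   - Afterwards, obtain $y_t$ from rule (3) applied to $\tilde h_t$ on $Y$, with $\theta=2\sqrt{\ell/R}$ and $w=r$. If $W=0$, keep $y_t=a$ throughout.
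   - Play a point $x_t\in\mathcal X$ that attains $\tilde h_t(y_t)$.
2. In round $R$, compute $p=F(c)$ and the next state $(c',I')$.
   - *Large frame, $p>W/\eta$.* Let $v^c$ attain $F(c)$. Set $c'=v^c_R$ and $I'=[c'-3p,\ c'+3p]$.
   - *Small frame, $p\le W/\eta$.* Let $s_\pm=(F(c_\pm)-p)^+$. Let $\sigma\in\{-1,1\}$ be the sign of a subgradient of $F$ at $c$, with either sign if it is zero. Set $c'=c-\sigma p/2$ and $I'=[c_-+\eta s_--p,\ c_+-\eta s_++p]$.
3. Let $a'$ be the anchor of the new state. Play a minimizer $x_R$ of $h_R(x)+|x-a|+|x-a'|$ over $\mathcal X$.

Only the actions $x_t$ need to lie in $\mathcal X$. Since $F$ is $1$-Lipschitz, $s_\pm\le|c_\pm-c|$, so $c'\in I'$ in both cases.

### 5.2 Performance Analysis

The proofs of the next two theorems are in Appendix B. Neither algorithm needs to know $\delta$.

**Theorem 5.1.** *For $0\le\varepsilon\le1$, $C=12(N+1)\Psi(R,\varepsilon)$ and every $\delta\ge0$, FairChase satisfies*

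$$\mathrm{cost}(x_{1:T})\le C\Big(\mathrm{OPT}_{R,\delta}+\frac{L\delta}T\Big)+\varepsilon D+LZ\sqrt{\frac RT}.\tag{4}$$

Together with Theorem 4.2, this gives

$$\frac{\Psi(R,\varepsilon)}{2000}\le C_N(R,\varepsilon)\le12(N+1)\,\Psi(R,\varepsilon).$$

In fixed dimension there are thus three regimes. The ratio has order $R$ when $\varepsilon\le e^{-R}$, order $1/\varepsilon$ when $\varepsilon\ge R^{-1/2}$, and follows the square-root term in between.

Both bounds hold at finite $T$. For example, take $\delta=0$ and $R\le T^{1/3}$, and allow an additive term of order $T^{-1/3}$, as in the guarantee for FairOBD. The best ratio is then $\Theta(\min\{R,\sqrt{R\log T}\})$.

**Theorem 5.2.** *For $N=1$, $R\ge10^6$ and every $\delta\ge0$, FairHedge satisfies (4) with $\varepsilon=0$ and $C=2R-1+17R\,e^{-R/10^5}$. Consequently,*

$$2R-1\ \le\ C_1(R,0)\ \le\ 2R-1+e^{-\Omega(R)}\qquad(R\to\infty).$$

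## 6 Conclusion

Fairness is asymptotically free under the squared switching cost of [1], but an arbitrarily small linear term destroys this property. With linear switching costs, the optimal ratio against $(R,\delta)$-OPT grows linearly with the frame length in every fixed dimension. On the line it is $2R-1$ up to an exponentially small error.

## 7 Limitations

Theorem 5.2 concerns large $R$, and its constants are not optimized. For small $R$, and for $N\ge2$, we determine the ratio only up to a factor $O(N)$. Our algorithms know $R$ and $T$, and we have not evaluated them empirically.

## References

[1] P. Li, Y. Han, A. Wierman, S. Ren. Fairness-regularized online optimization with switching costs. NeurIPS 2025.

[2] G. Goel, Y. Lin, H. Sun, A. Wierman. Beyond online balanced descent: An optimal algorithm for smoothed online optimization. NeurIPS 2019.

[3] M. Lin, A. Wierman, L. Andrew, E. Thereska. Dynamic right-sizing for power-proportional data centers. IEEE/ACM Transactions on Networking, 2013.

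[4] N. Bansal, A. Gupta, R. Krishnaswamy, K. Pruhs, K. Schewior, C. Stein. A 2-competitive algorithm for online convex optimization with switching costs. APPROX 2015.

[5] A. Antoniadis, K. Schewior. A tight lower bound for online convex optimization with switching costs. WAOA 2017.

[6] M. Sellke. Chasing convex bodies optimally. SODA 2020; arXiv:1905.11968.

[7] L. Andrew, S. Barman, K. Ligett, M. Lin, A. Meyerson, A. Roytman, A. Wierman. A tale of two metrics: Simultaneous bounds on competitiveness and regret. COLT 2013.

[8] M. Neely. Universal scheduling for networks with arbitrary traffic, channels, and mobility. CDC 2010.

[9] S. Balseiro, H. Lu, V. Mirrokni. Regularized online allocation problems: Fairness and beyond. ICML 2021.

[10] N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, P. Mertikopoulos. Cautious regret minimization: Online optimization with long-term budget constraints. ICML 2019.

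[11] A. Lechowicz, N. Christianson, B. Sun, N. Bashir, M. Hajiesmaili, A. Wierman, P. Shenoy. Chasing convex functions with long-term constraints. ICML 2024.

[12] A. Jacobsen, A. Cutkosky. Parameter-free mirror descent. COLT 2022.

[13] Z. Zhang, A. Cutkosky, I. Paschalidis. Optimal comparator adaptive online learning with switching cost. NeurIPS 2022.

[14] H. Qiu, A. Jacobsen, E. Esposito, M. Zhang. Parameter-free dynamic regret: Time-varying movement costs, delayed feedback, and memory. arXiv:2602.06902.

[15] M. Streeter, H. B. McMahan. No-regret algorithms for unconstrained online convex optimization. NeurIPS 2012.

[16] E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. Machine Learning, 2008.

## Appendix A: Proof of the Lower Bounds

Since $g(y)\ge y$, every action sequence satisfies

$$T\cdot\mathrm{cost}(x_{1:T})\ge\sum_{t=1}^T\big[f_t(x_t)+|x_t-x_{t-1}|+A_tx_t\big].\tag{5}$$

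In each proof we draw a random instance and exhibit a sequence $u$ with $\sum_t A_tu_t=0$ in every frame. Such a sequence is feasible for $\delta=0$ and has zero fairness cost, so its cost bounds $\mathrm{OPT}_{R,0}$ from above. A bound in expectation then yields a fixed bad instance.

### A.1 Proof of Theorem 4.1

**Construction.** Fix $q,s\in(0,1)$ and let $\lambda=2(1-q)$. Each frame has a home point $p\in\{1,1+s\}$, initially $1$. Let $p'$ be the other point and let $\sigma=\operatorname{sign}(p'-p)$.

Independently for each frame, draw $J\in\{1,\dots,R\}$ with $\Pr(J\ge j)=q^{j-1}$. Put $n=\min\{J,R-1\}$. The target is $u=p'$ if $J=R$, and $u=p$ otherwise. It becomes the next frame's home point.

- In the *offer rounds* $t\le n$, let $f_t(x)=\frac m2(x-p)^2$ and $A_t=-\lambda\sigma$.
- In the rounds $t>n$, let $f_t(x)=\frac m2(x-u)^2+2R|x-u|$. Set $A_{n+1}=n\lambda\sigma$, and $A_t=0$ for $t>n+1$.

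**The benchmark.** The $A_t$ sum to zero over the frame, so playing $u$ throughout the frame is feasible. Its expected cost per frame is at most

$$q^{R-1}s\big(1+s(\beta_1+mR)/2\big).$$

**The algorithm.** On the right side of (5), replace $x_t$ by $u$ in every round $t>n$, one round at a time. Each replacement saves at least $2R|x_t-u|$ in hitting cost. It adds at most $(2+|A_t|)|x_t-u|\le2R|x_t-u|$ to the other terms, so the sum does not increase.

The modified path enters the frame at $p$ and ends it at $u$. With $\zeta_t=\sigma(x_t-p)$, the frame therefore contributes at least

$$2|\zeta_J|-\lambda\sum_{t\le J}\zeta_t\quad\text{if }J<R,\qquad\quad s+\lambda(R-1)s-\lambda\sum_{t<R}\zeta_t\quad\text{if }J=R .$$

Condition on the earlier frames and on the algorithm's random bits. For $j<R$, the observations through round $j$ are the same for all outcomes with $J\ge j$. Hence $\zeta_j$ is a fixed number on that event. The expected contribution is at least

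$$\sum_{j<R}q^{j-1}\big[2(1-q)|\zeta_j|-\lambda\zeta_j\big]+q^{R-1}s\big(1+\lambda(R-1)\big),$$

and each bracket is non-negative. Averaged over instances, $\mathbb E\,\mathrm{cost}-C\cdot\mathrm{OPT}_{R,0}$ is thus at least

$$\gamma=\frac{q^{R-1}s}R\Big[1+2(1-q)(R-1)-C\big(1+s(\beta_1+mR)/2\big)\Big].$$

Since $C<2R-1$, this is positive for sufficiently small $q$ and $s$. ∎

### A.2 Proof of Theorem 4.2

**Construction.** Fix an integer $1\le n\le R/2$. Fill each frame with $\lfloor R/(2n)\rfloor\ge R/(4n)$ independent blocks of $2n$ rounds. In leftover rounds, let $f_t=0$ and $A_t=0$.

In the first half of a block, $f_t=0$ and the $A_t$ are independent uniform signs. Let $S$ be minus their sum. Put $u=2$ if $S>2C$, and $u=1$ otherwise. In the second half, $f_t(x)=2(x-1)$ and $A_t=uS/n\in[-2,2]$.

The benchmark plays $u$ in the first half of each block and $1$ in all other rounds. Its block sum is $-Su+uS=0$, and it pays $2\cdot\mathbf 1\{S>2C\}$.

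For the algorithm, a first-half term of (5) is at least $A_tx_{t-1}$, which has mean zero. A second-half term is at least $(2+A_t)(x_t-1)+A_t\ge A_t$. So a block contributes at least $\mathbb E[uS]=\mathbb E[S\,\mathbf 1\{S>2C\}]$ in expectation. The assumed guarantee gives

$$\varepsilon\ge\frac{\mathbb E(S-2C)^+}{4n}.\tag{6}$$

**Choice of $n$.** Put $k=8C\ge8$. If $k>R/8$, then $C>R/64$ and we are done. Otherwise let

$$b=\lceil4k^2/R\rceil,\qquad j=\lceil k^2/b^2\rceil,\qquad n=bj .$$

Then $b\le k/2+1\le k$, so $j\le2k^2/b^2$ and $2n\le4k^2/b\le R$. Also $b\sqrt j\ge k$.

A sum of $j$ uniform signs has second moment $j$ and fourth moment at most $3j^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt j/2$ with probability at least $3/32>1/11$. Splitting $S$ into $b$ such sums, with probability at least $11^{-b}$ we have

$$S-2C\ge b\sqrt j/2-k/4\ge b\sqrt j/4 .$$

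By (6), $\varepsilon\ge11^{-b}/(16\sqrt j)$.

If $b=1$, then $\sqrt j\le\sqrt2\,k$, and so $C\ge1/(2000\varepsilon)$.

If $b\ge2$, then $b\le8k^2/R$. Using $j\le R$,

$$\log\Big(e+\frac1{R\varepsilon^2}\Big)\le\log\big(e+256\cdot121^b\big)\le8b\le\frac{(64C)^2}R .$$

In every case, $C\ge\Psi(R,\varepsilon)/2000$. ∎

## Appendix B: Proof of the Competitive Ratios

We begin with two lemmas used by both algorithms. Fix a sequence $u$ that is feasible for $(R,\delta)$. Within frame $k$, write $u_0$ for its position on entering the frame, and put

$$o_k=E_k(u)+P(u_0;u).$$

Then $F_k(u_0)\le o_k$ and $\|u_R-u_0\|\le o_k$.

**Lemma B.1.** *Suppose the prices follow (1), and for every such $u$,*

$$\sum_{t=1}^T\big[h_t(x_t)+\|x_t-x_{t-1}\|\big]\le C\sum_{k=1}^Ko_k+\varepsilon DT .$$

*Then (4) holds.*

*Proof.* The function $\phi_k(\kappa)=\kappa^\top\bar y_k-g^*(\kappa)$ is concave. At $\kappa_k$ it has the supergradient $\bar y_k-z_k$, of norm at most $Z$. Let $\nu=L/(Z\sqrt K)$. For $\|\kappa\|\le L$, update (1) gives

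$$\phi_k(\kappa)-\phi_k(\kappa_k)\le\frac{\|\kappa-\kappa_k\|^2-\|\kappa-\kappa_{k+1}\|^2}{2\nu}+\frac{\nu Z^2}2 .$$

The sum of the right side over $k$ is at most $LZ\sqrt K$.

Let $\bar y$ be the mean of the $\bar y_k$. Take $\kappa$ to be a subgradient at $\bar y$ of the convex $L$-Lipschitz extension $y\mapsto\min_{z\in\mathcal Z}[g(z)+L\|y-z\|]$. Then $\sum_k\phi_k(\kappa)=Kg(\bar y)$, so

$$Tg(\bar y)\le R\sum_k\phi_k(\kappa_k)+LZ\sqrt{RT}=\sum_t\big[h_t(x_t)-f_t(x_t)\big]+LZ\sqrt{RT}.$$

Finally, $\sum_ko_k\le T\cdot\mathrm{cost}(u)+L\delta$, because $g$ is $L$-Lipschitz and $u$ is feasible. Combining these bounds and dividing by $T$ gives (4). ∎

**Lemma B.2.** *Suppose $\|y-a\|\le\rho$ on $Y$. Run rule (3) for $n\le R$ rounds on continuous convex functions $h_t$. Then for all $v\in Y^n$,*

$$\sum_{t=1}^nh_t(y_t)+P^\circ(a;y)\le\sum_{t=1}^nh_t(v_t)+\Lambda P(a;v)+\theta wR,\qquad\Lambda=\theta R+\frac4\theta\log\Big(1+\frac\rho w\Big).$$

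*Proof.* At distance $s$ from $a$, the Hessian of $\psi$ has radial eigenvalue $1/(\theta(w+s))$. Its tangential eigenvalues are $\log(1+s/w)/(\theta s)$, which are no smaller. Hence, with $U=\theta(w+\|y-a\|+\|y'-a\|)$,

$$B(y,y')\ge\frac{\|y-y'\|^2}{2U}\ge\|y-y'\|-\frac U2 .$$

Summing over the $n+1\le2R$ steps of the round trip,

$$P^\circ(a;y)\le\sum_{t=1}^n\big[B(y_t,y_{t-1})+\theta\|y_t-a\|\big]+B(a,y_n)+\theta wR .$$

Optimality in (3) gives the three-point inequality

$$h_t(y_t)+\theta\|y_t-a\|+B(y_t,y_{t-1})\le h_t(v_t)+\theta\|v_t-a\|+B(v_t,y_{t-1})-B(v_t,y_t).$$

Put $v_0=v_{n+1}=a$. On $Y$ we have $\|\nabla\psi\|\le G:=\theta^{-1}\log(1+\rho/w)$, so $B(\cdot,y)$ is $2G$-Lipschitz there. Thus

$$\sum_{t=1}^n\big[B(v_t,y_{t-1})-B(v_t,y_t)\big]+B(a,y_n)=\sum_{t=0}^n\big[B(v_{t+1},y_t)-B(v_t,y_t)\big]\le4G\,P(a;v).$$

Add these inequalities and use $\|v_t-a\|\le P(a;v)$. ∎

### B.1 Proof of Theorem 5.1

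Write $\Psi=\Psi(R,\varepsilon)\ge1$. We claim that in each frame, for every $v\in\mathcal X^R$,

$$\sum_th_t(x_t)+P^\circ(a_k;x)\le\sum_th_t(v_t)+5\Psi\,P(a_k;v)+\varepsilon DR .\tag{7}$$

In case 1 of the algorithm, use $P^\circ(a_k;x)\le2\sum_t\|x_t-a_k\|$, the optimality of $x_t$, and $2\sum_t\|v_t-a_k\|\le2R\,P(a_k;v)$.

In cases 2 and 3, Lemma B.2 applies with $\theta wR=\varepsilon DR$ and $\Lambda=\theta R+\frac4\theta\log(1+\theta/\varepsilon)$.

- In case 2, $\Lambda\le1+4/\varepsilon\le5/\varepsilon$.
- In case 3, let $\chi=1/(R\varepsilon^2)$ and $l=\log(e+\chi)\le1+\chi$. Then $1+\theta/\varepsilon=1+\sqrt{l\chi}\le e+\chi$, so $\Lambda\le5\sqrt{Rl}$.

This proves (7). Taking $v$ to attain $F_k(a_k)$ and using (2), the left side of (7) is at most $5\Psi F_k(a_k)+\varepsilon DR$.

Now consider the chasing problem on $F_1,\dots,F_K$. Serving $F_k$ at the point where $u$ enters frame $k$ costs at most $2\sum_ko_k$ in total. Projection onto $\mathcal X$ increases neither distances nor the value of $F_k$. Sellke's theorem therefore gives

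$$Q:=\sum_k\big[F_k(a_{k+1})+\|a_{k+1}-a_k\|\big]\le2(N+1)\sum_ko_k .$$

Since $F_k$ is $1$-Lipschitz, $\sum_kF_k(a_k)\le Q$. The agent's movement is at most the sum of its round trips plus the movement of the anchors. Hence

$$\sum_{t=1}^T\big[h_t(x_t)+\|x_t-x_{t-1}\|\big]\le(5\Psi+1)Q+\varepsilon DT\le12(N+1)\Psi\sum_ko_k+\varepsilon DT .$$

Lemma B.1 completes the proof. ∎

### B.2 Proof of Theorem 5.2

Since $R\ge10^6$, we have $\eta\le e^{-10}$ and $\ell\le4\log(1/\eta)=4R/10^5$. It follows that

$$\Lambda_0\ge4,\qquad 5\Lambda_0+2\le22\sqrt{R\ell}\le\frac R7,\qquad\frac R7+3+2R\eta\le\frac R6 .\tag{8}$$

Note also that $[a-r,a+r]=c+\eta^2(I-c)$.

**Lemma B.3.** *In each frame of FairHedge there is a point $z\in[a-r,a+r]$ such that, for all $v\in Y^{R-1}$,*

$$\sum_{t<R}\tilde h_t(y_t)+P^\circ(a;y)+2|z-a|\le\sum_{t<R}\tilde h_t(v_t)+\frac R7P(z;v).$$

*Proof.* If $W=0$, then $Y=\{a\}$ and $z=a$ works. Assume $W>0$.

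Each $\tilde h_t$ is convex and $2$-Lipschitz, so $|\xi_t|\le2$. Let $S_t=\xi_1+\dots+\xi_t$. Let $\tau$ be the first round with $|S_\tau|\ge2\Lambda_0$, and put $z=a+r\operatorname{sign}(S_\tau)$. If there is no such round, put $\tau=R-1$ and $z=a$.

Set $v_0=z$. Convexity and summation by parts give

$$\begin{aligned}\sum_{t\le\tau}\big[\tilde h_t(a)-\tilde h_t(v_t)\big]&\le S_\tau(a-z)+\sum_{j\le\tau}(S_\tau-S_{j-1})(v_{j-1}-v_j)\\&\le-2\Lambda_0|z-a|+(4\Lambda_0+2)P(z;v).\end{aligned}$$

If rounds remain after $\tau$, then $|z-a|=r$. Apply Lemma B.2 to those rounds. Here $\rho/w=4\eta^{-3}$, so $\Lambda=\Lambda_0$ and $\theta wR=\Lambda_0r/2$. The remaining part of $v$ has one-way length at most $r+P(z;v)$ from $a$. These rounds, including $P^\circ(a;y)$, therefore add at most

$$\Lambda_0P(z;v)+\tfrac32\Lambda_0|z-a| .$$

The total is at most $(5\Lambda_0+2)P(z;v)-\frac12\Lambda_0|z-a|$, and (8) gives the claim. ∎

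**The cost of a frame.** Charge each frame the amount

$$H=\sum_{t=1}^Rh_t(x_t)+P(a;x)+|x_R-a'| .$$

The first anchor is $x_0$. By the triangle inequality, the charges sum to at least the left side of the hypothesis of Lemma B.1.

Route the path from $a$ through the points $y_t$, with a detour from each $y_t$ to $x_t$ and back, and then through $a$, $x_R$ and $a'$. This can only lengthen it. By the choice of the actions, every $v\in\mathcal X^R$ satisfies

$$H\le\sum_{t<R}\tilde h_t(y_t)+P^\circ(a;y)+h_R(v_R)+|v_R-a|+|v_R-a'| .\tag{9}$$

**The potential.** Let $\alpha=R/3$ and $\hat C=2R-1+11R\eta\le3R$. Define

$$V(x)=\alpha|x-c|+(\hat C-\alpha)\operatorname{dist}(x,I),\qquad\Phi(x)=V(x)+R\eta W .$$

Primes refer to the next state, and $o=o_k$. We prove that every frame satisfies

$$H+\Phi'(u_R)-\Phi(u_0)\le(1+2\eta)\hat C\,o .\tag{10}$$

The potential is non-negative and initially zero, and $(1+2\eta)\hat C\le2R-1+17R\eta$. Summing (10) over the frames and applying Lemma B.1 therefore proves the theorem.

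**Case 1: a small frame.** Let $v$ attain $F(z)$. Then

$$|v_t-a|\le r+F(z)\le r+\eta^2W+p\le2W/\eta,$$

so Lemma B.3 applies to $v_1,\dots,v_{R-1}$. We also have $\tilde h_t(v_t)\le h_t(v_t)$ and

$$|v_R-a|+|v_R-a'|\le2P(z;v)+2|z-a|+|a-a'| .$$

Together with (9) and (2), this gives $H\le(R/7+2)F(z)+|a-a'|$.

Put $s=s_-+s_+$. By convexity, $F\le p+s$ on $I$. Since $z\in c+\eta^2(I-c)$, convexity again gives $F(z)\le p+\eta^2s$. The update gives $|a-a'|\le p+\eta^2s$ and $W'-W=2p-\eta s$. Thus, by (8),

$$H+R\eta(W'-W)\le\Big(\frac R7+3\Big)(p+\eta^2s)+2R\eta p-R\eta^2s\le\frac{\alpha p}2 .$$

To obtain (10), it remains to show that

$$V'(u_R)-V(u_0)\le(1+2\eta)\hat C\,o-\frac{\alpha p}2 .\tag{11}$$

*Suppose $u_R\in I'$.* We claim that

$$|u_0-c'|-|u_0-c|\le2F(u_0)-p/2 .$$

If $F(u_0)\ge p/2$, this follows from $|c'-c|=p/2$. Otherwise $u_0$ lies on the side of $c$ toward which the pivot moves. By the Lipschitz property, $|u_0-c|>p/2$. The left side then equals $-p/2$, and the claim holds.

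Using $F(u_0)\le o$ and $|u_R-u_0|\le o$, we get $V'(u_R)-V(u_0)\le\alpha(3o-p/2)$. This implies (11), because $3\alpha\le\hat C$.

*Suppose $u_R\notin I'$.* Let $I^-=[c_-+\eta s_-,\ c_+-\eta s_+]$. We claim that

$$\operatorname{dist}(u_0,I^-)\le\operatorname{dist}(u_0,I)+2\eta F(u_0).$$

By symmetry, it suffices to treat $u_0>c_+-\eta s_+$ with $s_+>0$. The distance increases by at most $\eta s_+$. Since $F(c_+)>F(c)$, the convex function $F$ is increasing to the right of $c_+$. Together with the Lipschitz property, this gives $F(u_0)\ge F(c_+)-\eta s_+\ge s_+/2$, which proves the claim.

It follows that

$$\operatorname{dist}(u_R,I')=\operatorname{dist}(u_R,I^-)-p\le\operatorname{dist}(u_0,I)+(1+2\eta)o-p .$$

Therefore

$$V'(u_R)-V(u_0)\le\alpha(o+p/2)+(\hat C-\alpha)\big((1+2\eta)o-p\big).$$

This implies (11), because $\hat C\ge2\alpha$.

**Case 2: a large frame.** Now $W<\eta p$, $W'=6p$ and $a'=c'$. Translate coordinates so that $c=0$. For $v\in\mathcal X^R$, define

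$$M(v)=E(v)+2\sum_{t<R}|v_t|+|v_R|+|v_R-c'| .$$

Apply Lemma B.3 to the constant path $z$, and use $\tilde h_t(z)\le h_t(v_t)+2|v_t-z|$. Since $|z|,|a|\le\eta^2W\le\eta p$, inequalities (9) and (2) give

$$H\le\min_vM(v)+2R\eta p .\tag{12}$$

Let $q=E(u)+P(0;u)$ and $\Delta=|u_R-c'|$. Then

$$p\le q\le o+|u_0|,\qquad|u_R|\le q,\qquad|c'|\le p .$$

We claim that

$$\min_vM(v)+V'(u_R)\le\hat Cq-11R\eta p .\tag{13}$$

*Suppose $\Delta>3p$.* We have $M(v^c)\le(2R-1)p\le\hat Cp$ and $V'(u_R)=\hat C\Delta-3(\hat C-\alpha)p$. Since $\Delta\le p+q$, their sum is at most $\hat Cq-(\hat C-R)p$. This gives (13).

*Suppose $\Delta\le3p$.* Here $V'(u_R)=\alpha\Delta$. Take the midpoint path $v=(u+v^c)/2$. By convexity, $E(v)+P(0;v)\le q$. On the line,

$$|v_R|=\max\{|u_R|,|c'|\}-\Delta/2\le q-\Delta/2,\qquad2|v_t|\le P(0;v)+|v_R|\quad\text{for all }t .$$

Therefore

$$M(v)\le E(v)+\frac{2R-1}2\Big(P(0;v)+q-\frac\Delta2\Big)+\frac\Delta2\le(2R-1)q-\frac{2R-3}4\Delta .$$

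Since $\alpha\le(2R-3)/4$, we get $M(v)+V'(u_R)\le(2R-1)q=\hat Cq-11R\eta q$. As $q\ge p$, this gives (13).

Finally, combine (12), (13) and $R\eta W'=6R\eta p$:

$$H+\Phi'(u_R)\le\hat Cq-3R\eta p\le\hat C\,o+\hat C\big(|u_0|-W\big)\le\hat C\,o+\Phi(u_0).$$

The second inequality uses $\hat CW\le3R\eta p$, and the third uses $\operatorname{dist}(u_0,I)\ge|u_0|-W$. This proves (10) for large frames and completes the upper bound.

The lower bound $C_1(R,0)\ge2R-1$ is Theorem 4.1 with $\beta_1=0$. ∎
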